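\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\Z{\mathbf{Z}}
\def\R{\mathbf{R}}
\def\N{\mathbf{N}}
\def\F{\mathbf{F}}
\def\E{\mathbf{E}}
\def\L{\mathcal{L}}

\begin{document}
\pagestyle{plain}
\mainmatter

\title{A nearly tight lower bound for column-wise discrete Farkas lemmas with convex multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lasserre's discrete Farkas lemma decides whether $Ax=b$ has a solution $x\in\N^n$ by a linear program that is column-wise: deleting a column of $A$ just deletes a block of unknowns. We bound the size of every column-wise feasibility test. The coefficients may be any real numbers, each block may range over any convex cone, and the columns may share further unknowns subject to linear constraints. The test need not describe the integer hull. When the columns are all the nonzero vectors of $\N^m$ below $b$, we prove that $T^{1-o(1)}$ unknowns are necessary, where $T=\prod_i\binom{b_i+2}{2}$. Lasserre's identity needs at most $T$. For knapsack equations the optimal size is thus $b^{2-o(1)}$.
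\end{abstract}

\section{Introduction}

Let $A\in\Z^{m\times n}$ have distinct columns $A_1,\ldots,A_n$, and let $b\in\Z^m$. We ask how small a convex test for the solvability of
\begin{equation}\label{ip}
Ax=b,\qquad x\in\N^n,
\end{equation}
can be. For nonnegative data, Lasserre \cite{las} proved that (\ref{ip}) is solvable exactly when
\begin{equation}\label{id}
z^b-1=\sum_{j=1}^nQ_j(z)(z^{A_j}-1)
\end{equation}
holds with polynomials $Q_j$ whose coefficients are nonnegative. Once useless monomials are dropped, (\ref{id}) is a linear program (LP) with $N$ equations and at most $T$ unknowns, where
\begin{equation}\label{NT}
N:=\prod_{i=1}^m(b_i+1),\qquad T:=\prod_{i=1}^m\binom{b_i+2}{2}.
\end{equation}

{\bf Contribution}.
In (\ref{id}), as in the classical Farkas lemma, each column contributes its own term, and the test stays correct when some columns are deleted together with their terms. We consider all tests of this kind. They have the form
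\begin{equation}\label{fs}
\mbox{(\ref{ip}) has a solution supported on }J
\quad\Leftrightarrow\quad r\in C_0+\sum_{j\in J}C_j
\end{equation}
for every $J\subset\{1,\ldots,n\}$. Here $C_1,\ldots,C_n$ are {\it arbitrary} convex cones, of which we count only the dimensions. The shared cone $C_0$ is polyhedral, and we count its generators. When the columns are all the nonzero $a\in\N^m$ with $a\leq b$, we prove that this count is at least
\[
T\exp\bigl(-O((\ln T)^{3/4})\bigr),
\]
and that about $N/6$ equations are needed. So neither auxiliary variables, nor real coefficients of any magnitude, nor another notion of positivity for the multipliers can lower the exponent in Lasserre's lemma. The size bound follows from one for arbitrary integer matrices with a bounded solution set, stated in terms of the solutions that use three columns.

The LP (\ref{id}) has a network matrix (see Lasserre and Zeron in \cite{lz}), and it also describes the integer hull of (\ref{ip}) \cite{hull}. Lower bounds for descriptions of knapsack hulls were obtained by Pokutta and Van Vyve in \cite{pv}, and made exponential in $n$ by Pelleriti and Pokutta in \cite{pp}. They do not identify the exponent of $b$, and they do not apply to (\ref{fs}), which asks only for a correct yes or no.

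With polyhedral cones, (\ref{fs}) is essentially a {\it weak monotone linear programming gate} of de Oliveira Oliveira and Pudl\'ak \cite{op}, a model that simulates both monotone circuits and real monotone span programs. Explicit lower bounds for it are asked for in \cite{op} and by Hrube\v{s} in \cite{hr}; see Part in \cite{part} for a recent account. The bounds of Hrube\v{s} and Talebanfard in \cite{ht} concern functions that exist by counting. Those of Sheshadri in \cite{sh} concern cliques and charge for the bit length of the coefficients. Our bound is only polynomial, but it is nearly tight and holds with unrestricted coefficients.
\vspace{0.2cm}

{\bf Methodology}.
An infeasible subsystem may be separated with an arbitrarily small margin, so the proof must be insensitive to scale. We therefore reweight the solutions until no single one is important. This adapts the rescaling used by Forster in \cite{fo} for sign rank. At the same time, we split each shared unknown into a spread part and parts that belong to a few columns, in the spirit of Razborov \cite{ra} and of Kothari, Meka and Raghavendra \cite{kmr}. We then choose an infeasible subsystem by a random linear map, and test its dual certificate against signed weights, which play the role of the pseudo-distributions in \cite{clrs}. Each test leaves a smaller error, which we test again. Eventually the certificate is forced to vanish.

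\section{Notation and preliminary results}

A prime denotes transposition, inequalities between vectors are entrywise, and $|a|:=\sum_ia_i$ for $a\in\N^m$. On a finite set $X$, functions are multiplied pointwise, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean product and norm, $1_Y$ is the indicator of $Y$, and $q(Y):=\sum_{w\in Y}q(w)$. Convex cones contain $0$ and need not be closed.

\begin{definition}
A {\rm Farkas system} for $(A,b)$ with $\kappa$ equations consists of a vector $r\in\R^\kappa$, convex cones $C_1,\ldots,C_n\subset\R^\kappa$, and a cone
\[
C_0=Y_0+\R_+v_1+\cdots+\R_+v_{R_0}\subset\R^\kappa
\]
with $Y_0$ a linear subspace, such that (\ref{fs}) holds for every $J$. Its {\rm size} is
\[
R_0+\sum_{j=1}^n\dim C_j.
\]
\end{definition}

All these objects may depend on $(A,b)$ in any way. Deleting some of $C_1,\ldots,C_n$ gives a Farkas system for the remaining columns.

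\subsection{Preliminary result}

The upper bound is Lasserre's theorem. We include a short proof in the form we need.

\begin{proposition}[\cite{las}]\label{up}
Let $b\in\N^m$, and let $A\in\N^{m\times n}$ have distinct nonzero columns $A_j\leq b$. Then $(A,b)$ has a Farkas system with $N$ equations and size at most $T$.
\end{proposition}
\begin{proof}
Work in the span of the monomials $z^\alpha$, $0\leq\alpha\leq b$. Take $r=z^b-1$ and $C_0=\{0\}$, and let $C_j$ be generated by the $z^\alpha(z^{A_j}-1)$ with $\alpha+A_j\leq b$. There are at most $T$ generators in all, since $T$ counts the triples in $\N^m$ with sum $b$.

A solution supported on $J$ writes $r$ as a telescoping sum of generators of the $C_j$, $j\in J$. If there is no such solution, send $z^\alpha$ to $1$ when $\alpha\in\sum_{j\in J}\N A_j$, and to $0$ otherwise. This linear form is nonnegative on these cones and equals $-1$ at $r$. \qed
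\end{proof}

\section{Main result}

We begin with nonnegative data, where the bounds match Proposition \ref{up}, and then turn to arbitrary integer matrices.

\subsection{The case $A\in\N^{m\times n}$}

\begin{theorem}\label{th1}
There is an absolute constant $c_1$ with the following property. Let $0\neq b\in\N^m$, and let the columns of $A$ be all the nonzero $a\in\N^m$ with $a\leq b$. Then every Farkas system for $(A,b)$ has

{\rm (i)} size at least $T\exp(-c_1(\ln T)^{3/4})$;

{\rm (ii)} at least $\dfrac{|b|-3}{|b|+1}\cdot\dfrac N6-\dfrac12$ equations.
\end{theorem}
The proof is in \S\ref{proofs}.

\subsection{Discussion}

(a) For knapsack equations ($m=1$) the least size is $b^{2-o(1)}$. For set partitioning ($b=(1,\ldots,1)$) it is $3^{m-o(m)}$.

Suppose that a Farkas lemma holds for all knapsack equations, with $r$ and $C_0$ depending only on $b$, and the cone of a coefficient $a$ depending only on $(a,b)$. For any $n\leq b$, the $n$ coefficients in $\{1,\ldots,b\}$ with the largest cones carry, together with $C_0$, at least a fraction $n/b$ of the size. So some equation in $n$ variables receives a test of size $nb^{1-o(1)}$. The LP in \cite{las} has at most $nb$ unknowns.

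(b) An LP $M_0y_0+\sum_{j\in J}M_jy_j=r$, $y\geq0$, that is feasible for exactly the right sets $J$ is a Farkas system. Its size is at most its number of unknowns. The same is true if $y_1,\ldots,y_n$ are instead semidefinite or copositive matrices, or polynomials nonnegative on prescribed sets.

The theorem also covers an LP $By\leq c+B_1u$ with $B_1\geq0$, which receives the indicator vector $u$ of $J$ in its right-hand side, as in \cite{op}. Indeed, replace $u_j$ by an unknown in $[0,1]$ attached to column $j$, and add slack variables. The size is at most $2n$ plus the number of inequalities. Likewise, an extended formulation of the integer hull gives a Farkas system once $x_j$ is attached to column $j$.

(c) The different treatment of $C_0$ is necessary. Let $C_0$ be generated by the vectors $(1,x)$ with $x$ solving (\ref{ip}), let $C_j$ be the negative half-axis of $x_j$, and let $r=(1,0)$. Then (\ref{fs}) holds, and the dimensions add up to at most $2n+1$.

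Some requirement that ties different instances together is also necessary, since a single instance is decided by one of the equations $0=0$ and $0=1$. We claim nothing about tests that are rebuilt for each $J$.

\subsection{The general case}

Call three distinct columns a {\it triangle} if they sum to $b$ and support no other solution of (\ref{ip}). Let $\Delta$ be the number of triangles, and put
\[
\bar A_i:=\max_j|A_{ij}|,\qquad N_A:=\prod_{i=1}^m(1+\bar A_i).
\]

\begin{theorem}\label{th2}
There is an absolute constant $c_2$ with the following property. Let $A\in\Z^{m\times n}$ have distinct columns, let $b\in\Z^m$, and let $t\geq3$ be an integer such that $|x|\leq t$ for every solution of (\ref{ip}). Then every Farkas system for $(A,b)$ has size at least
\[
\Delta\,t^{-12}\exp\bigl(-c_2(\ln N_A)^{3/4}\bigr).
\]
\end{theorem}

Since $\Delta\leq n^2$, this does not determine the best size for a fixed knapsack equation with $n$ much smaller than $b$.

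\section{Proof of Theorems \ref{th1} and \ref{th2}}\label{proofs}

Both size bounds come from a statement about finite vector spaces. Let $p$ be a prime, $D\geq1$ and $G:=\F_p^D$. Let $X$ be a nonempty set of {\it points} $w=(w_1,w_2,w_3)\in G^3$ with $w_1+w_2+w_3=0$.

A {\it line of direction} $d\in\{1,2,3\}$ is a nonempty set $\{w\in X\,|\,w_d=y\}$, labelled by $(d,y)$. We write $\L_d$ for the family of these lines. Lines of different directions share at most one point. A triple $S=(S_1,S_2,S_3)$ of subsets of a group is {\it sum-free} if $0\notin S_1+S_2+S_3$.

\begin{proposition}\label{core}
Let $a_1,\ldots,a_{R_0}\in\R_+^X$. For each line $\ell$, let $V_\ell\subset\R^X$ be a linear space of functions supported on $\ell$. Suppose that for every sum-free triple $S$ in $G$ there is an identity
\begin{equation}\label{cert}
1+\sum_{i=1}^{R_0}\beta_ia_i+\sum_\ell f_\ell=0\quad\mbox{on }X,
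\end{equation}
where $\beta_i\geq0$, $f_\ell\in V_\ell$, and $f_\ell\geq0$ whenever the label $(d,y)$ of $\ell$ has $y\in S_d$. Then, for an absolute constant $c_3$,
\[
R:=1+R_0+\sum_\ell\max(1,\dim V_\ell)\;\geq\;|X|\,p^{-c_3\sqrt D}.
\]
\end{proposition}
We prove this in \S\ref{proofcore}.

\subsection{Proof of Theorem \ref{th2}}

We may assume that $\Delta\geq1$ and that $A$ has no zero row. Then $N_A\geq2^m\geq2$. Order each triangle as $(j_1,j_2,j_3)$.

{\it Step 1: selecting triangles.}
There are at most $t^3$ vectors $\pi\in\N^3$ with $|\pi|\leq t$ and $\pi\neq(1,1,1)$. For each of them and each triangle, $\sum_d\pi_dA_{j_d}-b$ is a nonzero integer vector. Its product with a uniform $\omega\in[0,1]^m$ is therefore uniform modulo $1$. So we can fix $\omega$ such that at least half of the triangles satisfy
\begin{equation}\label{far}
{\rm dist}\Bigl(\omega'\Bigl(\sum_d\pi_dA_{j_d}-b\Bigr),\Z\Bigr)>\frac1{4t^3}
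\quad\mbox{for all these }\pi.
\end{equation}

Choose a prime $p$ with $0\leq\ln p-(\ln N_A)^{1/4}\leq\ln2$. Write $A_{ij}+\bar A_i$ in base $p$, using $1+\lfloor\log_p(2\bar A_i)\rfloor$ positions, and call the highest position {\it leading}. A column has $D\leq3\log_2N_A$ digits in all, of which at most $2\log_pN_A$ are not leading.

Cut $\R/\Z$ into $4t^4$ equal arcs. The {\it type} of column $j$ records the arc containing $\omega'A_j$, and the value $\lfloor3a/p\rfloor$ for each non-leading digit $a$. Among the triangles satisfying (\ref{far}), keep a largest family $\mathcal T$ with a common triple of types. Then
\begin{equation}\label{kept}
|\mathcal T|\geq\frac\Delta2\,(4t^4)^{-3}\,27^{-2\log_pN_A}.
\end{equation}
Let $J_d$ be the set of columns that occur in position $d$ in $\mathcal T$.

{\it Step 2: passing to $G$.}
Take a solution supported on $J_1\cup J_2\cup J_3$. Assign each of its columns, counted with multiplicity, to a set $J_d$ containing it, and let $\pi_d$ be the number assigned to $J_d$. Comparing arcs with those of a triangle of $\mathcal T$ shows that the distance in (\ref{far}) is at most $t/(4t^4)$. Hence $\pi=(1,1,1)$. As this holds for every assignment, the sets $J_d$ are disjoint, and the solution uses exactly one column from each.

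Add the digits of these three columns position by position, without carrying, and do the same for a fixed triangle of $\mathcal T$. In row $i$, both results represent $b_i+3\bar A_i$. At non-leading positions they differ by less than $p$, because the types agree. By induction from the lowest position, they are equal.

Let $\phi_d:J_d\to G=\F_p^D$ send a column to its digit vector, with this common digit sum subtracted when $d=3$. The maps $\phi_d$ are injective, and they send every solution supported on $J_1\cup J_2\cup J_3$ to a triple with sum zero. Let $X$ be the image of $\mathcal T$. Its lines correspond bijectively to the columns in $J_1\cup J_2\cup J_3$. If $S$ is sum-free, then $J(S):=\bigcup_d\phi_d^{-1}(S_d)$ supports no solution.

{\it Step 3: the identity.}
Consider a Farkas system. For each $w\in X$, coming from $(j_1,j_2,j_3)$, fix a representation
\begin{equation}\label{rep}
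r=y_0(w)+\sum_{i=1}^{R_0}a_i(w)v_i+y_1(w)+y_2(w)+y_3(w)
\end{equation}
with $y_0(w)\in Y_0$, $a_i(w)\geq0$ and $y_d(w)\in C_{j_d}$.

If $\ell\in\L_d$ corresponds to column $j$, let $V_\ell$ consist of the functions $w\mapsto1_\ell(w)\,\zeta'y_d(w)$ with $\zeta\in\R^\kappa$. Then $\dim V_\ell\leq\dim C_j$. Also $\dim C_j\geq1$, since deleting $j$ from a triangle destroys solvability. So $R$ is at most twice the size.

Let $S$ be sum-free. By (\ref{fs}) for $J(S)$, the vector $r$ lies outside the polyhedral cone generated by $Y_0$, the $v_i$, and the $y_d(w)$ with $w_d\in S_d$. The classical Farkas lemma gives a $\zeta$ that is nonnegative on this cone and has $\zeta'r=-1$. Applying it to (\ref{rep}) yields (\ref{cert}). The theorem now follows from Proposition \ref{core} and (\ref{kept}), because $\log_pN_A$ and $\sqrt D\ln p$ are both $O((\ln N_A)^{3/4})$. \qed

\subsection{Proof of Theorem \ref{th1}}

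(i) The size is at least $1$, and $3\leq T\leq3^{|b|}$. So we may assume that $|b|$ is large. Keep only the columns $a$ with $|a|\geq|b|/40$. Theorem \ref{th2} applies with $t=40$ and $N_A\leq T$, and it remains to show that $\Delta=\Omega(T)$.

Choose uniformly one of the $T$ triples $(a^1,a^2,a^3)$ in $\N^m$ with sum $b$. Different coordinates are independent. If some $b_i>|b|/10$, then with probability $1/16-o(1)$ all three $a^d_i$ are at least $b_i/4$, and all three parts are kept. Otherwise $|a^d|$ has mean $|b|/3$ and variance at most $\sum_ib_i^2/4\leq|b|^2/40$. Chebyshev's inequality then shows that all three parts are kept with probability at least $1/6$.

A kept triple is a triangle unless $\sum_d\pi_da^d=b$ for some $\pi\neq(1,1,1)$ with $|\pi|\leq40$. (This includes the triples with two equal parts.) For each such $\pi$, the equation leaves at most $b_i+1$ choices in coordinate $i$. So there are $O(N)$ exceptions, and $N/T\leq2/(|b|+2)=o(1)$.

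(ii) The distribution of $|a|$ over $0\leq a\leq b$ is symmetric and unimodal, being a convolution of uniform distributions on intervals. Hence at least $N(|b|/3-1)/(|b|+1)$ columns satisfy $|b|/3<|a|<2|b|/3$. Apart from $b/2$, they fall into pairs $\{a,b-a\}$, and these pairs are the only solutions they support.

For the $l$-th pair write $r=y_l^0+y_l^++y_l^-$, with $y_l^0\in C_0$ and $y_l^\pm$ in the cones of its two columns. Choose any signs $\varepsilon_l$. By (\ref{fs}) and the classical Farkas lemma, there is a $\zeta$ with $\zeta'r=-1$ that is nonnegative on all $y_l^0$ and all $y_l^{\varepsilon_l}$. Then $\zeta'(y_l^+-y_l^-)$ is nonzero with sign $\varepsilon_l$, for every $l$. As the signs are arbitrary, the vectors $y_l^+-y_l^-$ are linearly independent. So $\kappa$ is at least the number of pairs. \qed

\section{Proof of Proposition \ref{core}}\label{proofcore}

Let $\rho:=\lceil\sqrt D\rceil+\rho_0$, where $\rho_0\geq10$ is a sufficiently large absolute integer, and put
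\[
P:=p^\rho,\qquad K:=P^{130},\qquad M:=P^\rho.
\]
Thus $P\geq2^{\rho_0}$ is large, and $|X|\leq|G|^2\leq M^2$. We assume that
\begin{equation}\label{small}
R\leq|X|/K^7
\end{equation}
and derive a contradiction. This suffices, since $K^7=p^{910\rho}$.

\subsection{Splitting and rescaling}

Call $q\in\R_+^X$ {\it spread} if $q(\ell)\leq q(X)/K$ for every line $\ell$. The spread functions form a closed convex cone.

\begin{lemma}\label{split}
Every $q\in\R_+^X$ can be written as $q^0+q^1+q^2+q^3$, with nonnegative terms depending continuously on $q$, such that $q^0$ is spread and, for $d=1,2,3$, the function $q^d$ is supported on at most $5K^2$ lines of direction $d$.
\end{lemma}
\begin{proof}
A {\it matching} is a set of $K$ points, no two on a line. Its indicator is spread. Go through all matchings in a fixed order. For each one, subtract from the current function the largest multiple of the indicator that leaves it nonnegative. Let $q^0$ be the total subtracted, and $\bar q:=q-q^0$. Both are continuous in $q$.

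The support of $\bar q$ contains no matching. Take a maximal subset of it with no two points on a line, and call the lines through these points {\it covering}. They cover the support, and there are fewer than $K$ in each direction. Any other line meets the support in fewer than $2K$ points.

Let $\theta_d(w)$ be the $2K$-th largest value of $\bar q$ on the line of direction $d$ through $w$, or $0$ if that line has fewer than $2K$ points. It is continuous in $q$, and it vanishes unless the line is covering. Put
\[
q^3:=\min(\bar q,\theta_3),\quad q^2:=\min(\bar q-q^3,\theta_2),\quad
q^1:=\max(\bar q-\theta_2-\theta_3,0).
\]
These sum to $\bar q$, and $q^2$ and $q^3$ are supported on covering lines of their own directions. Each line of direction $2$ or $3$ has fewer than $2K$ points where $q^1>0$. So $q^1$ is supported on the covering lines of direction $1$ and at most $4K^2$ further points. \qed
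\end{proof}

Given functions $u_i\in\R^X$, define the norms
\[
\|g\|_{(d)}^2:=\|g\|^2+\sum_i\sum_{\ell\in\L_d}\langle g,u_i1_\ell\rangle^2,\qquad d=1,2,3.
\]

\begin{lemma}\label{scale}
There are unit vectors $u_i\in\R_+^X$, $i\in I$, with $|I|\leq R$ and each $u_i^2$ spread, and symmetric $X\times X$ matrices $\Pi_1,\Pi_2,\Pi_3$, with $\Pi_d$ block diagonal along $\L_d$, such that:

{\rm (i)} For every $w\in X$,
\begin{equation}\label{lev}
\sum_iu_i(w)^2+\sum_{d=1}^3\|\Pi_d1_w\|_{(d)}^2\leq K^{-4}.
\end{equation}

{\rm (ii)} For every sum-free $S$ there is a unit vector $F=(\gamma,F_1,F_2,F_3)\in\R^I\times(\R^X)^3$ with $\gamma\geq0$, $\Pi_dF_d=F_d$, $F_d(w)\geq0$ whenever $w_d\in S_d$, and
\begin{equation}\label{zero}
\sum_i\gamma_iu_i+F_1+F_2+F_3=0.
\end{equation}
\end{lemma}
\begin{proof}
Fix a basis of each $V_\ell$, and one identity (\ref{cert}) for each $S$. Put $a_0:=1$ and $\beta_0:=1$. Let $0<\tau<1$.

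For a weight $\mu\in[0,1]^X$ and $0\leq i\leq R_0$, apply Lemma \ref{split} to $q=(\mu a_i)^2$, and set
\[
g_i^0:=\sqrt{q^0},\qquad g_i^d:=\sqrt{q^0+\cdots+q^d}-\sqrt{q^0+\cdots+q^{d-1}}.
\]
These four nonnegative functions sum to $\mu a_i$, and $g_i^d$ has the support of $q^d$. Put $u_i:=g_i^0/\max(\tau,\|g_i^0\|)$.

Let $B_d$ be the matrix with columns $g_i^d1_\ell$ and $\mu v$, where $0\leq i\leq R_0$, $\ell\in\L_d$, and $v$ runs through the basis of $V_\ell$. At most $5K^2R$ columns are nonzero. The matrix
\[
\Pi_d:=(B_dB_d'+\tau^2{\rm Id})^{-1}B_dB_d'
\]
is symmetric and block diagonal along $\L_d$. It has norm at most $1$ and rank at most $5K^2R$. By the singular value decomposition, $({\rm Id}-\Pi_d)B_d$ has norm at most $\tau$.

Let $\Lambda_w(\mu)$ be the left side of (\ref{lev}) for these objects. It is continuous in $\mu$. It vanishes when $\mu(w)=0$, because then $u_i(w)=0$ and row $w$ of $B_d$ is zero. By (\ref{small}),
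\[
\sum_w\Lambda_w(\mu)\leq R+3(5K^2R+R)\leq\tfrac12K^{-4}|X|.
\]
Consider the map of $[0,1]^X$ that replaces each $\mu(w)$ by the point of $[0,1]$ nearest to $\mu(w)+K^{-4}-\Lambda_w(\mu)$. By Brouwer's theorem it has a fixed point $\mu$, and no coordinate of $\mu$ is zero. Hence $\Lambda_w(\mu)\leq K^{-4}$ for all $w$, with equality when $\mu(w)<1$. So (\ref{lev}) holds, and $\mu=1$ on at least half of $X$.

There are at most $R$ lines, so each line has at most $R$ points. Thus $g_0^1+g_0^2+g_0^3$ is supported on at most $15K^2R<|X|/2$ points, and $\|g_0^0\|\geq1$.

Let $I:=\{i\,|\,\|g_i^0\|\geq\tau\}$. Discarding the other $u_i$ preserves (\ref{lev}). For each $S$ put
\[
\gamma_i:=\beta_i\|g_i^0\|\quad(i\in I),\qquad
F_d:=\sum_{i=0}^{R_0}\beta_ig_i^d+\sum_{\ell\in\L_d}\mu f_\ell.
\]
The sign conditions in (ii) hold. Multiplying (\ref{cert}) by $\mu$ gives (\ref{zero}) up to an error $O(\tau)$. Also $F_d-\Pi_dF_d=O(\tau)$, because $F_d$ is $B_d$ times a vector independent of $\tau$. Since $\gamma_0\geq1$, both errors remain $O(\tau)$ when $F$ is normalized to length $1$.

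Finally let $\tau\to0$ along a sequence on which $I$ is constant and the $u_i$, the $\Pi_d$ and the finitely many normalized vectors $F$ converge. The limits have all the stated properties. \qed
\end{proof}

\subsection{A random sum-free triple}

Let $H:=\F_p^{30\rho}$, so that $|H|=P^{30}$, and let $\chi(a):=\exp(2\pi\sqrt{-1}\,a/p)$ for $a\in\F_p$. The next lemma rests on the familiar fact that random sets have small Fourier coefficients (see Alon and Roichman in \cite{ar}).

\begin{lemma}\label{bias}
There is a sum-free triple $(Z_1,Z_2,Z_3)$ in $H$ with the following property. For each $d$ and each subspace $\Sigma\subset H$ of dimension at most $\rho$, some function $\nu_d\geq0$ supported on $Z_d$ has an expansion
\[
\nu_d(v)=1+\sum_{\alpha\in H\setminus\Sigma}\hat\nu_d(\alpha)\chi(\alpha'v),
\qquad|\hat\nu_d(\alpha)|\leq2P^{-3}.
\]
\end{lemma}
\begin{proof}
Let each $Z_d$ consist of $P^9$ independent uniform samples, and let $\psi_d$ be $|H|$ times their empirical distribution. The triple fails to be sum-free with probability at most $P^{-3}$. By Hoeffding's inequality for real and imaginary parts, the probability that $|\hat\psi_d(\alpha)|>P^{-4}$ for some $d$ and some $\alpha\neq0$ is at most $12P^{30}\exp(-P/8)$. Fix an outcome where neither happens.

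Let $\bar\psi_d$ be the part of the Fourier expansion of $\psi_d$ indexed by $\Sigma$. It is real, at least $1-P^{-3}\geq1/2$, and constant on the cosets of $\Sigma^\perp$. So the Fourier coefficients of $1/\bar\psi_d$ are supported on $\Sigma$ and have modulus at most $2$. As $|\Sigma|\leq P$, the function
$\nu_d:=\psi_d/\bar\psi_d=1+(\psi_d-\bar\psi_d)/\bar\psi_d$
has the required form. \qed
\end{proof}

Let $L:G\to H$ be a uniformly random linear map. The triple $S_d:=L^{-1}(Z_d)$ is sum-free. Let $F$ be its unit vector from Lemma \ref{scale}.

A random object is {\it $\Sigma$-measurable} if it is a function of the row vectors $\alpha'L$, $\alpha\in\Sigma$. Conditionally on these, the rows $\alpha'L$ are independent and uniform for any family of $\alpha$'s that is linearly independent modulo $\Sigma$.

\subsection{The certificate vanishes}

For $s=(\eta,g_1,g_2,g_3)\in\R^I\times(\R^X)^3$ put
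\[
\|s\|_*^2:=\|\eta\|^2+K^2\sum_d\|g_d\|_{(d)}^2\;\geq\;\|s\|^2.
\]

\begin{lemma}\label{step}
Let $\dim\Sigma\leq\rho$, and let $s$ be $\Sigma$-measurable. There are $(\Sigma+\F_p\alpha)$-measurable vectors $s_\alpha$, $\alpha\in H\setminus\Sigma$, with $\E\|s_\alpha\|_*^2\leq\E\|s\|_*^2/K$, such that
\begin{equation}\label{dom}
\langle s,F\rangle\leq\sum_\alpha\langle s_\alpha,F\rangle
\end{equation}
with probability at least $1-M^{-38}$.
\end{lemma}
\begin{proof}
Condition on the rows $\alpha'L$, $\alpha\in\Sigma$, so that $s$ is fixed. Take $\nu_d$ from Lemma \ref{bias}, and define on $X$
\[
\xi_{d,\alpha}(w):={\rm Re}\bigl(\hat\nu_d(\alpha)\chi(\alpha'Lw_d)\bigr),\qquad
\xi_d:=\sum_{\alpha\notin\Sigma}\xi_{d,\alpha}.
\]
Then $1+\xi_d(w)=\nu_d(Lw_d)$ is nonnegative and vanishes unless $w_d\in S_d$. For fixed $g\in\R^X$, orthogonality of characters gives
\begin{equation}\label{var}
\E\langle\xi_{d,\alpha},g\rangle^2\leq
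\E\Bigl|\sum_wg(w)\chi(\alpha'Lw_d)\Bigr|^2=\sum_{\ell\in\L_d}g(\ell)^2.
\end{equation}
We will test (\ref{zero}) against
\[
W:=h+\sum_d(h-g_d)\xi_d,\qquad
h(w):=\sum_d|g_d(w)|+2\Bigl(\sum_i\eta_i^2u_i(w)^2\Bigr)^{1/2}.
\]
Note that $0\leq h-g_d\leq2h$ and $\|h\|^2\leq7\|s\|_*^2$.

{\it The terms $F_d$.}
Write
\[
W=g_d+(h-g_d)(1+\xi_d)+\sum_{e\neq d}(h-g_e)\xi_e.
\]
The middle term is nonnegative and is supported where $F_d\geq0$. Since $\Pi_d$ is symmetric and fixes $F_d$,
\begin{equation}\label{one}
\langle W,F_d\rangle\geq\langle g_d,F_d\rangle-\sum_\alpha\langle g_{d,\alpha},F_d\rangle,
\quad g_{d,\alpha}:=-\Pi_d\sum_{e\neq d}(h-g_e)\xi_{e,\alpha}.
\end{equation}
The quantity $\|\Pi_dg\|_{(d)}^2$ is a sum of squares of linear forms in $g$, each supported on one line of direction $d$. Such a line meets a line of direction $e\neq d$ at most once. Applying (\ref{var}) to each form gives
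\[
\E\|\Pi_d((h-g_e)\xi_{e,\alpha})\|_{(d)}^2\leq4\sum_wh(w)^2\|\Pi_d1_w\|_{(d)}^2.
\]
Hence, by (\ref{lev}),
\begin{equation}\label{gsmall}
\sum_d\E\|g_{d,\alpha}\|_{(d)}^2\leq16K^{-4}\|h\|^2.
\end{equation}

{\it The terms $u_i$.}
We have $hu_i\geq2|\eta_i|u_i^2$, and the right side is spread. Apply Lemma \ref{split} to the difference, and add $2|\eta_i|u_i^2$ to its spread part. This gives
\[
hu_i=q_i^0+q_i^1+q_i^2+q_i^3,
\]
where $q_i^0$ is spread, $q_i^0(X)\geq2|\eta_i|$, and $q_i^d\geq0$ is supported on at most $5K^2$ lines of direction $d$.

Fix $i$ and $d$. Call $\alpha\notin\Sigma$ {\it large} if
\[
\Bigl|\sum_wq_i^0(w)\chi(\alpha'Lw_d)\Bigr|>P^{-30}q_i^0(X).
\]
Since $\sum_{\ell\in\L_d}q_i^0(\ell)^2\leq q_i^0(X)^2/K$, (\ref{var}) shows that this has probability at most $P^{60}/K$. So the probability that some $\rho$ large vectors are independent modulo $\Sigma$ is at most $(P^{90}/K)^\rho=M^{-40}$. Otherwise the large vectors lie in a subspace of dimension at most $2\rho$. There are then at most $P^2$ of them, and
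\begin{equation}\label{good}
|\langle\xi_d,q_i^0\rangle|\leq2P^{-3}(P^2+1)\,q_i^0(X)\leq q_i^0(X)/6.
\end{equation}
As $3|I|\leq|X|\leq M^2$, (\ref{good}) holds for all $i$ and $d$ with probability at least $1-M^{-38}$.

On this event $\langle1+\xi_1+\xi_2+\xi_3,q_i^0\rangle\geq q_i^0(X)/2\geq\eta_i$. Moreover $\langle1+\xi_d,q_i^d\rangle\geq0$. Therefore
\begin{equation}\label{two}
\langle W,u_i\rangle=\langle1+\xi_1+\xi_2+\xi_3,hu_i\rangle-\sum_d\langle\xi_d,g_du_i\rangle
\geq\eta_i-\sum_\alpha\eta_{i,\alpha},
\end{equation}
where
\[
\eta_{i,\alpha}:=\sum_d\langle\xi_{d,\alpha},g_du_i\rangle-\sum_d\sum_{e\neq d}\langle\xi_{e,\alpha},q_i^d\rangle.
\]
A line of direction $e\neq d$ meets the support of $q_i^d$ in at most $5K^2$ points, so $\sum_{\ell\in\L_e}q_i^d(\ell)^2\leq5K^2\|hu_i\|^2$. Apply (\ref{var}) to the nine terms of $\eta_{i,\alpha}$, and use $\sum_i\|hu_i\|^2\leq K^{-4}\|h\|^2$ from (\ref{lev}). We obtain
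\begin{equation}\label{esmall}
\sum_i\E\,\eta_{i,\alpha}^2\leq9\sum_d\|g_d\|_{(d)}^2+270K^{-2}\|h\|^2.
\end{equation}

{\it Conclusion.}
Let $s_\alpha:=((\eta_{i,\alpha})_{i\in I},g_{1,\alpha},g_{2,\alpha},g_{3,\alpha})$. It depends only on $s$ and $\alpha'L$. By (\ref{gsmall}) and (\ref{esmall}),
\[
\E\|s_\alpha\|_*^2\leq K^{-2}\bigl(9\|s\|_*^2+286\|h\|^2\bigr)\leq2011K^{-2}\|s\|_*^2\leq\|s\|_*^2/K.
\]
Multiply (\ref{two}) by $\gamma_i\geq0$, sum over $i$, and add (\ref{one}) for $d=1,2,3$. By (\ref{zero}) the left sides add up to zero, which gives (\ref{dom}). \qed
\end{proof}

We can now finish the proof of Proposition \ref{core}. The vector $F$ has $|I|+3|X|\leq4M^2$ coordinates. Let $s$ be a coordinate vector or its negative, so that $\|s\|_*\leq2K$ by (\ref{lev}).

Apply Lemma \ref{step} to $s$ with $\Sigma=\{0\}$, then to each $s_\alpha$ with $\Sigma=\F_p\alpha$, and so on, for $\rho$ rounds. There are at most $|H|^\rho=M^{30}$ applications, and at most $M^{30}$ vectors are produced in the last round. Let $s^*$ be the sum of the latter. Then $\langle s,F\rangle\leq\langle s^*,F\rangle\leq\|s^*\|$, except with probability $M^{-8}$. Moreover, since $K\leq M^{13}$,
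\[
\E\|s^*\|\leq M^{30}\cdot2K\cdot K^{-\rho/2}=2KM^{-35}\leq M^{-20}.
\]
By Markov's inequality, $\langle s,F\rangle<1/(2M)$ except with probability $M^{-8}+2M^{-19}$.

There are at most $8M^2$ choices of $s$. So for some $L$, every coordinate of $F$ has modulus less than $1/(2M)$. This contradicts $\|F\|=1$, and (\ref{small}) is false. \qed

\end{document}
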